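# Multi-modality under semi-parametric PCA : Sharp limits on what the posterior mean reveals and hides

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-parametric PCA (SP-PCA) represents an observation by the posterior mean of an $\ell$-dimensional latent variable, with the aim of preserving multi-modality better than PCA does. We determine how far this aim can be met. We assume Gaussian noise and a correctly specified, compactly supported, full-dimensional latent distribution, and we study the exact density of the projected data. For $\ell=1$ no mode is ever lost. For every $\ell$ we find the deepest valley that a latent distribution of given diameter can produce, and show that the resolution limit of PCA improves by exactly $\sqrt{\ell+2}$. For $\ell\ge2$, however, modes can be lost even when the clusters are arbitrarily far apart. Take $k>\ell$ clusters in general position and dilate their centers, so that PCA eventually shows $k$ modes. The smallest number that SP-PCA can show in this limit is $k$ for $\ell=1$, exactly $\lceil k/2\rceil$ for $\ell=2$, at most two for $\ell\ge3$, and one for $\ell\ge22$.

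**Keywords**

Dimensionality reduction, Posterior mean, Gaussian mixtures, Modes, Resolution limit, Voronoi diagrams.

## 1 Introduction

A low dimensional view of a data set is often used to decide how many populations the data contain, and peaks of the projected density are read as populations. One would therefore like a projection that keeps the peaks of the data and also separates populations whose peaks have merged.

Sajama and Orlitsky [SO04] proposed SP-PCA for this purpose. It fits a mixture whose parameters lie on an $\ell$-dimensional plane, leaves the mixing distribution unrestricted, and maps each observation to its posterior mean. Their central claim is that this map preserves multi-modality better than earlier projections. The evidence is experimental. In particular, their Section 6.1.2 compares the densities of one-dimensional PCA and SP-PCA projections of two nearby clusters. Their theorem concerns consistency of the fitted model and does not address the shape of the projection.

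We ask what can be proved in the most favorable case, where the noise is Gaussian and the latent distribution has been recovered exactly.

- In one dimension the claim holds. Every mode survives, and the valleys between modes are at least as deep as before (Theorem 1).
- The gain has an exact ceiling. At noise level $\sigma$, PCA can show two modes only if the latent diameter exceeds $2\sigma$. For SP-PCA the threshold is $2\sigma/\sqrt{\ell+2}$. We also find the greatest valley depth at every larger diameter (Theorem 2).
- In two or more dimensions the claim fails, even for equally weighted clusters that are very far apart. For widely separated centers in general position, at least half of the modes survive in the plane, and this is sharp. From three dimensions on, no positive fraction is guaranteed (Theorem 3).

These statements concern local maxima of the exact projected density. A cluster that loses its mode keeps its probability mass, a distinction we return to in Section 7.

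Section 2 gives a formula for the projected density. Sections 3 and 4 treat nearby and well separated populations. Section 5 describes related work, Section 6 works out two examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 The projected density

### 2.1 The model

In Gaussian SP-PCA an observation is $aV+b$ plus spherical Gaussian noise. Here $V$ has $\ell$ orthonormal rows and $a\in\mathbb R^\ell$ has distribution $G$. We choose units in which $\sigma=1$. The posterior of $a$ depends only on the coordinates of the observation along the plane, which are
$$X=a+Z,\qquad Z\sim N(0,I_\ell).$$

Call $G$ *admissible* if its support is compact and is not contained in a hyperplane of $\mathbb R^\ell$. Population PCA then finds the same plane [SO04, Section 3], so the density $p$ of $X$ is the density of the PCA projection. SP-PCA displays
$$T(X),\qquad T(x)=E[a\mid X=x].$$
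We write $q$ for the density of $T(X)$.

### 2.2 A formula for the density

Throughout the paper, $m=\ell+1$. Put $\mu(da)=e^{-|a|^2/2}G(da)$, and let $D(a_1,\dots,a_m)$ be the determinant with rows $(1,a_i)$. Define
$$M(x)=\int e^{\langle a,x\rangle}\,d\mu,\qquad 
N(x)=\frac1{m!}\int D(a_1,\dots,a_m)^2\,e^{\langle a_1+\dots+a_m,\,x\rangle}\,d\mu^{\otimes m}.$$

Then $p=\varphi M$, where $\varphi$ is the standard Gaussian density, and $T=\nabla\log M$. The Jacobian of $T$ is the posterior covariance
$$C(x)=I+\nabla^2\log p(x),$$
which is positive definite. Hence $T$ is a diffeomorphism onto an open set, and $q\circ T=p/\det C$.

The matrix $\int(1,a)^\top(1,a)\,e^{\langle a,x\rangle}d\mu$ has determinant $M^m\det C$. By the integral form of the Cauchy–Binet formula, this determinant also equals $N$ (see [Lin89, KS96]). So, up to an additive constant, $\log q(T(x))$ equals
$$h(x)=-\tfrac12|x|^2+(m+1)\log M(x)-\log N(x). \tag{1}$$

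Both $M$ and $N$ are Laplace transforms of positive measures. Let $\tilde T(x)$ and $\tilde C(x)$ be the mean and covariance of $a_1+\dots+a_m$ under the probability measure proportional to the integrand of $N(x)$. Then
$$\nabla h=-x+(m+1)T-\tilde T,\qquad \nabla^2h=-I+(m+1)C-\tilde C. \tag{2}$$
If $G$ is supported in $\{|a|\le\rho\}$, all critical points of $h$ therefore satisfy $|x|\le(2m+1)\rho$, and $h\to-\infty$ at infinity.

### 2.3 Measuring multi-modality

A *mode* of a density is a local maximum in the open set where the density is positive. The modes of $q$ correspond one to one with the local maxima of $h$.

To measure how well modes are separated, define
$$\operatorname{depth}(f)=\sup_{x,y}\ \inf_{\gamma}\ \max_{z\in\gamma}\ \log\frac{\min\{f(x),f(y)\}}{f(z)},$$
where $x,y$ lie in that open set and $\gamma$ ranges over paths from $x$ to $y$ within it. This is the logarithm of the largest peak-to-pass ratio. It is unchanged by composition with a homeomorphism, so $\operatorname{depth}(q)=\operatorname{depth}(e^h)$.

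## 3 Nearby populations

### 3.1 One dimension

**Theorem 1.** *If $\ell=1$ and $G$ is admissible, then $q$ has at least as many modes as $p$, and $\operatorname{depth}(q)\ge\operatorname{depth}(p)$.*

*Proof.* We have $q\circ T=p/(1+(\log p)'')$. Thus $q\circ T\ge p$ at local maxima of $p$, and $q\circ T\le p$ at local minima.

The density $p$ is analytic and its critical points are bounded, so there are finitely many. Between each two consecutive modes choose a minimizer of $p$. These points cut the line into intervals, one for each mode. In each interval, $q\circ T$ is larger at the mode of $p$ than at the endpoints, where we assign the limit $0$ to an infinite endpoint. So each interval contains a local maximum of $q\circ T$.

If $\operatorname{depth}(p)>0$, it is attained by two modes and a minimizer between them. The same three points give at least as large a ratio for $q\circ T$. ∎

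### 3.2 The largest possible gain

For $\nu,R>0$ let
$$\Psi_\nu(R)=\max_{s\in\mathbb R}\Big\{\nu\log\cosh(Rs)-\tfrac12s^2\Big\}.$$

**Theorem 2.** *Let $\ell\ge1$, and let $G$ range over the admissible distributions whose support has diameter at most $2R$. Then*
$$\sup_G\operatorname{depth}(p)=\Psi_1(R),\qquad 
\sup_G\operatorname{depth}(q)=\Psi_{\ell+2}(R)=(\ell+2)\,\Psi_1\big(R\sqrt{\ell+2}\big).$$
*Every such $q$ has exactly one mode if and only if $R\le1/\sqrt{\ell+2}$. The corresponding condition for $p$ is $R\le1$.*

At its best, then, SP-PCA acts as if the noise variance had been divided by $\ell+2$ and the resulting peak-to-pass ratio raised to the power $\ell+2$. The proof is in Appendix A.

## 4 Well separated populations

### 4.1 The number of surviving modes

Let $c_1,\dots,c_k\in\mathbb R^\ell$, with $k\ge\ell+1$, be in *general position*, meaning that any $\ell+1$ of them are affinely independent. Fix positive weights $\pi_i$ summing to one, and let
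$$G_t=\sum_{i=1}^k\pi_i\,\delta_{tc_i}.$$
Write $p_t$ and $q_t$ for the two projected densities. Define $g(\ell,k)$ as the minimum, over all such centers and weights, of
$$\liminf_{t\to\infty}\ \#\{\text{modes of }q_t\}.$$

**Theorem 3.** *For all sufficiently large $t$, the density $p_t$ has exactly $k$ modes. For every $k\ge\ell+1$:*

*(a) $g(1,k)=k$;*

*(b) $g(2,k)=\lceil k/2\rceil$;*

*(c) $g(\ell,k)\le2$ if $\ell\ge3$;*

*(d) $g(\ell,k)=1$ if $\ell\ge22$.*

*In each case there is a non-empty open set of configurations such that, for almost every configuration in it and all positive weights, $q_t$ has exactly $k$, $\lceil k/2\rceil$, $2$ or $1$ modes, respectively, for all sufficiently large $t$.*

How large $t$ must be depends on the centers and the weights.

### 4.2 Visible and hidden centers

Theorem 3 reduces to a problem about finite point sets. For an $m$-element index set $W$ put $c_W=\sum_{j\in W}c_j$. Define
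$$S(y)=\min_{|W|=m}\sum_{j\in W}|y-c_j|^2,\qquad F_i(y)=S(y)-(m+1)|y-c_i|^2,\qquad F=\max_iF_i .$$
Call $W$ *active* at $y$ if it attains the minimum, that is, if it consists of $m$ centers nearest to $y$. These definitions make sense for any list of at least $m$ points, even with repetitions.

Each $F_i$ is a minimum of quadratics with Hessian $-2I$ and gradients
$$2\big((m+1)c_i-c_W-y\big). \tag{3}$$
So $F_i+|y|^2$ is concave, and $F_i$ has a unique maximizer $y_i$, which depends continuously on the centers. It is characterized by
$$(m+1)c_i-y_i\in\operatorname{conv}\{c_W: W\text{ active at }y_i\}. \tag{4}$$

We call $c_i$ *visible* if it is the unique center nearest to $y_i$, and *hidden* if some other center is strictly nearer to $y_i$. Both conditions are open.

Appendix B shows that, for a generic configuration in which each center is visible or hidden, the modes of $q_t$ correspond to the visible centers. Equation (4) explains how a mode is lost. The Jacobian factor pushes the peak belonging to $c_i$ away from the centroid of $m$ centers, and it can push the peak out of the Voronoi cell of $c_i$. Appendix C counts how often this can happen, and so proves Theorem 3.

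### 4.3 Populations of small weight

If small weights are allowed, two dimensions suffice to leave only one mode.

**Theorem 4.** *Let $\ell\ge2$, let $G_0$ be a finitely supported distribution on a hyperplane of $\mathbb R^\ell$, and let $\varepsilon>0$. There is a finitely supported admissible $G$, within $\varepsilon$ of $G_0$ in total variation, for which $q$ has exactly one mode.*

The perturbation changes $p$ by at most $\varepsilon$ uniformly. So if $G_0$ consists of $k$ distant points on a line and $\varepsilon$ is small, $p$ still has at least $k$ modes. The proof is in Appendix D.

### 4.4 Estimated latent distributions

The examples in Theorems 3 and 4 are stable. Their proofs show that every critical point of $h$ with negative semidefinite Hessian has negative definite Hessian.

Suppose $G^{(n)}$ converges weakly to such an example, with all supports in one ball. Then $M$, $N$ and their derivatives converge locally uniformly, and by (2) the critical points stay bounded. Local maxima can therefore accumulate only at the nondegenerate maxima of the limit, and exactly one lies near each of these. The number of modes is eventually the same as in the limit. Thus the projected density of a consistently fitted model with bounded latent support, the setting of [SO04], loses the same modes.

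## 5 Relation to past work

The identity $T(x)=x+\nabla\log p(x)$ is Tweedie's formula; see Efron [Efr11]. Dytso, Poor and Shamai [DPS23] study derivative identities for $T$ and use them to express the distribution of $T(X)$. The fact that $M^m\det C$ is a Laplace transform goes back to Lindsay [Lin89] in one dimension and to Kokonendji and Seshadri [KS96] in general. Formula (1) combines these known facts. Our contribution is its consequences for modes.

The map $T$ is also one step of the mean shift iteration [FH75]. A shortened step is used in data sharpening [CH99] to reduce the bias of a kernel estimate. Louis [Lou84] showed that posterior means are under-dispersed relative to the latent distribution. Verbeke and Lesaffre [VL96] showed that they can conceal a mixture when they are computed under a wrongly assumed Gaussian prior. In Theorems 3 and 4 the prior is correct.

Much more is known about the modes of $p$. The threshold $2\sigma$ for two components is classical [Beh70], and the statements about $p$ in Theorems 2 and 3 are included only for comparison. Gaussian smoothing creates no modes on the line [Sil81], but a Gaussian mixture in higher dimensions can have more modes than components [CW03, EFR13]. Those results compare $G$ with $p$. In Theorem 3 these two agree on the number of clusters, and the discrepancy is produced by $T$ alone. We know of no earlier sharp bounds on the valley depth or the number of modes of $q$.

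Up to normalization, $S$ is the squared distance to a measure of Chazal, Cohen-Steiner and Mérigot [CCM11], who established its semiconcavity. The two-point comparison in Appendix A is the one used by Hoeffding [Hoe63].

## 6 Illustrative examples

**Two nearby clusters.** Let $\ell=1$ and put equal mass at $\pm R$. Then $N$ is constant, so
$$p(x)\propto e^{-x^2/2}\cosh(Rx),\qquad q(T(x))\propto e^{-x^2/2}\cosh^3(Rx).$$
For separations $2/\sqrt3<2R\le2$, SP-PCA shows two modes and PCA shows one. This is the kind of effect reported in [SO04, Section 6.1.2]. By Theorem 2, no latent distribution on the line gives two modes at a diameter of $2/\sqrt3$ or less.

**Three distant clusters.** Let $\ell=2$, with centers $(0,0)$, $(1,0)$ and $(3,1)$. There is only one set $W$, and (4) gives $y_i=4c_i-(4,1)$. The three maximizers are $(-4,-1)$, $(0,-1)$ and $(8,3)$. The first and third centers are visible. The second is hidden, because $(0,-1)$ is nearer to $(0,0)$ than to $(1,0)$. For all large dilations, PCA shows three modes and SP-PCA shows two.

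## 7 Conclusions

In the correctly specified Gaussian model, the posterior mean keeps every mode in one dimension. As the dimension grows, its best resolution improves as $\sqrt{\ell+2}$, while its guarantee for widely separated clusters in general position falls from all modes, to half of them, to at most two.

A hidden cluster still contributes mass close to $\pi_i$ near $tc_i$. It can therefore be seen in a scatter plot, or after smoothing at a fixed bandwidth. What fails is the identification of populations with peaks of the projected density itself. Any general guarantee for $\ell\ge2$ must use a different notion of cluster.

We have not decided whether $g(\ell,k)$ is one or two for $3\le\ell\le21$. Binary and count data are not covered, since their projections are discrete.

## A Proof of Theorem 2

Put $\nu=\ell+2$, $\psi(s)=\nu\log\cosh(Rs)-s^2/2$ and $\Psi=\max\psi$. The substitution $s=\sqrt\nu\,u$ gives $\Psi_\nu(R)=\nu\Psi_1(R\sqrt\nu)$.

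**A scalar inequality.** For every $u$ there is a $\lambda$ such that
$$\psi(u+s)-\psi(u)\le\Psi+\lambda s\quad\text{for all }s. \tag{5}$$
To see this, note that $\psi$ is even, and that $\psi'$ is concave on $[0,\infty)$ with $\psi'(0)=0$. So for some $s_*\ge0$, $\psi$ increases on $[0,s_*]$ and is concave and decreasing on $[s_*,\infty)$.

If $|u|\le s_*$, then $\psi(u)\ge0$ and $\lambda=0$ works. Otherwise, consider the function equal to $\Psi$ on $[-s_*,s_*]$ and to $\psi$ elsewhere. It is concave, majorizes $\psi$, and agrees with $\psi$ at $u$. Its tangent at $u$ gives (5).

**Upper bound.** Fix a point $z$ and a unit vector $e$. The variable $\langle e,a\rangle$ lies in an interval of length $2R$. Subtract the midpoint to obtain $\xi\in[-R,R]$. By admissibility $|E[\xi\mid X=z]|<R$, so this mean equals $R\tanh(Ru)$ for some $u$. Bounding the exponential by its chord gives
$$E[e^{s\xi}\mid X=z]\le\frac{\cosh R(u+s)}{\cosh Ru}.$$
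The left side is $M(z+se)/M(z)$ times the exponential of a linear function of $s$. Also, $\log N$ is convex and so lies above its tangent at $z$. Hence (1) and (5) give, for some constants $\lambda_1,\lambda_2$ and all $s$,
$$h(z+se)-h(z)\le\psi(u+s)-\psi(u)+\lambda_1s\le\Psi+\lambda_2s .$$

Now let $z$ lie on a segment $[x,y]$ with direction $e$. At one of the two endpoints $\lambda_2s\le0$, so $\min\{h(x),h(y)\}-h(z)\le\Psi$. Using straight paths, we obtain $\operatorname{depth}(q)\le\Psi$.

Suppose $\nu R^2\le1$. Since $C\preceq R^2I$, equation (2) shows that $h$ is concave. It is also analytic and tends to $-\infty$, so it is not constant on any segment. It therefore has exactly one local maximum.

**Sharpness.** Put weights proportional to $1/2$ at each of $\pm Re_1$, and to $\eta\in(0,1]$ at each of $Re_2,\dots,Re_\ell$. The support is a simplex of diameter $2R$, so $N$ is a single exponential. Up to a constant, $h$ equals
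$$h_\eta(x)=-\tfrac12|x|^2-R\sum_{j\ge2}x_j+\nu\log\Big(\cosh Rx_1+\eta\sum_{j\ge2}e^{Rx_j}\Big).$$
At the points $x^\pm=(\pm s_*,-R,\dots,-R)$, the function $h_0$ exceeds its maximum over $\{x_1=0\}$ by exactly $\Psi$.

As $\eta\to0$, $h_\eta\to h_0$ locally uniformly, and $h_\eta\le h_1$, which tends to $-\infty$ at infinity. So the maxima over that hyperplane converge too. Every path from $x^-$ to $x^+$ meets the hyperplane, and hence the depth tends to $\Psi$.

If $\nu R^2>1$, then $\psi''(0)>0$ and $\Psi>0$. For small $\eta$ there is then a mode on each side of the hyperplane.

For $p$, repeat the argument with $\nu=1$, omit the term $\log N$, and take $x^\pm=\pm s_*e_1$. ∎

## B Counting modes at large separation

Call a configuration *transversal* if the following holds for every point $y$. Whenever $J$ and $L$ are disjoint index sets, and the centers within each set are equidistant from $y$, the vectors
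$$c_j-c_{j_0}\ \ (j\in J\setminus\{j_0\}),\qquad c_l-c_{l_0}\ \ (l\in L\setminus\{l_0\})$$
are jointly linearly independent. Here $j_0\in J$ and $l_0\in L$ are arbitrary, and $L$ may be empty.

Almost every configuration is transversal and in general position. Indeed, fix $J$ and $L$. If there are at most $\ell$ such vectors, they are independent almost everywhere. If there are more, then almost everywhere $\ell$ of the equidistance equations determine $y$. A further center must then lie on a prescribed sphere, which has measure zero.

**Lemma 5.** *Fix centers in general position and positive weights. For all sufficiently large $t$:*

*(i) $q_t$ has at least as many modes as $F$ has local maxima;*

*(ii) if the configuration is transversal and every center is visible or hidden, the number of modes of $q_t$ equals the number of visible centers;*

*(iii) $p_t$ has exactly $k$ modes.*

*Proof.* Put $\kappa_W=D((c_j)_{j\in W})^2\prod_{j\in W}\pi_j$, which is positive by general position. Substituting $G_t$ in (1) gives
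$$h(ty)=(m+1)\log\sum_i\pi_ie^{-t^2|y-c_i|^2/2}-\log\sum_W\kappa_We^{-t^2\sum_{j\in W}|y-c_j|^2/2}-2\ell\log t. \tag{6}$$
Hence $2h(ty)/t^2\to F(y)$ uniformly.

(i) Let $y$ be a local maximum of $F$ and let $c_i$ be any center nearest to it. Then $F_i\le F$ with equality at $y$, so $y=y_i$. Thus $F$ has finitely many local maxima, and they are therefore strict. By uniform convergence, $h(t\,\cdot)$ has a local maximum near each one.

(ii) For each visible $c_i$, the point $y_i$ is a local maximum of $F$, so (i) gives the lower bound. Choose a closed ball $B_i$ around $y_i$ in the interior of the Voronoi cell of $c_i$. On $tB_i$ the posterior probabilities of the other centers are exponentially small in $t^2$. So $C\to0$ there, and $\nabla^2h\preceq-I/2$ for large $t$ by (2). Thus $tB_i$ contains at most one critical point.

It remains to show that, for large $t$, every critical point with negative semidefinite Hessian lies in one of these balls. Suppose that $ty^{(t)}$ are such points outside the balls, along a sequence $t\to\infty$. The points $y^{(t)}$ are bounded by (2).

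Let $\alpha^{(t)}$ and $\beta^{(t)}$ be the probability vectors proportional to the terms of the two sums in (6), evaluated at $y^{(t)}$. Pass to a subsequence along which $y^{(t)}\to y$, $\alpha^{(t)}\to\alpha$ and $\beta^{(t)}\to\beta$. Then $\alpha$ is supported on the set $J$ of centers nearest to $y$, and $\beta$ is supported on the sets active at $y$. By (2),
$$y=(m+1)\sum_i\alpha_ic_i-\sum_W\beta_Wc_W .$$

If $\alpha$ is a point mass at $i$, then $y=y_i$ by (4). Since $i\in J$, the center $c_i$ is not hidden, so it is visible. Then $y^{(t)}\in B_i$ eventually, a contradiction.

Otherwise choose distinct $i,j$ with $\alpha_i,\alpha_j>0$. We claim there is a unit vector $v$ such that $\langle v,c_i-c_j\rangle\ne0$ while $\langle v,c_W\rangle$ is the same for all active $W$. Let $L$ be the set of centers at the $m$-th smallest distance from $y$. There are two cases.

- If $L=J$, transversality forces $|J|=m$. Only one set is active, and the claim is immediate.
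- If $L\ne J$, the two sets are disjoint, and the active sets differ only within $L$. By transversality we can choose $v$ orthogonal to all differences of centers in $L$ but not to $c_i-c_j$.

Now (2) gives
$$v^\top\nabla^2h(ty^{(t)})\,v=-1+t^2\Big[(m+1)\operatorname{Var}_{\alpha^{(t)}}\langle v,c_\cdot\rangle-\operatorname{Var}_{\beta^{(t)}}\langle v,c_W\rangle\Big].$$
The first variance has a positive limit and the second tends to zero. The expression is eventually positive, again a contradiction.

(iii) Apply the same argument to $\log p_t(ty)$. The second sum is absent and $m+1$ is replaced by $1$, so the limit function is $-\min_i|y-c_i|^2$ and $y_i=c_i$. Transversality is not needed. ∎

## C Proof of Theorem 3

For each upper bound it suffices to give a list of $k$ points, possibly degenerate, in which the stated number are visible and the rest are hidden. These properties persist on a neighborhood, and Lemma 5(ii) applies almost everywhere in that neighborhood.

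We use the following test repeatedly. Suppose $c_i$ and $c_j$ lie on the first coordinate axis with $c_i$ to the left, and symmetry forces $y_i$ onto that axis. Let $z$ be their midpoint. Suppose also that the first coordinate of
$$(m+1)c_i-c_W-z \tag{7}$$
is positive for every $W$ active at $z$. Then by (3) and concavity, $y_i$ lies to the right of $z$, so $c_i$ is hidden.

### C.1 The line

The lower bound follows from Theorem 1 and Lemma 5(iii). At the midpoint of adjacent centers $c_i,c_j$, the active set is $\{i,j\}$, and (7) equals $\frac32(c_i-c_j)$. This points back toward $c_i$. So every center is visible, which proves (a).

### C.2 The plane

Consider any $k\ge3$ distinct points in $\mathbb R^2$. Call two centers *partners* if each is the unique nearest neighbor of the other. Partition the centers into *blocks*, each being a pair of partners or a single center with no partner. There are at least $\lceil k/2\rceil$ blocks.

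**Lemma 6.** *For each block, $F$ has a local maximum all of whose nearest centers belong to that block.*

*Proof.* Let $z$ maximize $F$ over the union of the closed Voronoi cells of the block. Such a point exists because $F\to-\infty$. Say $z$ lies in the cell of $c_i$, a member of the block. It suffices to show that every center nearest to $z$ is in the block, since $z$ is then interior to the union.

Suppose $c_j$, with $j\ne i$, is also nearest to $z$. Let $\delta=|z-c_i|=|z-c_j|$, and let $\tau$ be the third smallest distance from $z$ to a center. Let $r_1\le r_2$ be the distances from $c_i$ to its two nearest neighbors. Since $m=3$,
$$F_i(z)=\tau^2-2\delta^2,\qquad F_i(c_i)=r_1^2+r_2^2 .$$

The point $z$ maximizes $F_i$ on a convex cell containing $c_i$, and $F_i+|y|^2$ is concave. Therefore $F_i(z)\ge F_i(c_i)+\delta^2$, which gives
$$\tau^2\ge3\delta^2+2r_1^2 .$$
By the Cauchy–Schwarz inequality,
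$$\delta+\tfrac2{\sqrt3}\,r_1\le\sqrt{\tfrac13+\tfrac23}\ \sqrt{3\delta^2+2r_1^2}\le\tau .$$

Every center other than $c_i$ and $c_j$ is at distance at least $\tau$ from $z$. It is therefore at distance at least $\tau-\delta>r_1$ from both $c_i$ and $c_j$. It follows that $|c_i-c_j|=r_1$ and that $c_i,c_j$ are partners. ∎

Lemmas 5(i) and 6 give $g(2,k)\ge\lceil k/2\rceil$.

For sharpness, place $k$ points on the axis with successive gaps $1,2,1,3,1,4,\dots$. The pairs at distance one are partners, and there are exactly $\lceil k/2\rceil$ blocks.

Consider a pair other than the first, preceded by a gap $\gamma\ge2$. At its midpoint, the third nearest center is the one on the left. For the left member of the pair, (7) equals $\gamma-\frac32>0$, so that member is hidden. The mirror image of this argument hides the right member of the first pair.

Each block now has just one remaining center. The local maximum from Lemma 6 equals $y_i$ for every center $c_i$ nearest to it, so no hidden center is nearest to it. The remaining center is therefore visible. This proves (b).

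### C.3 Three or more dimensions

Here $m\ge4$. On the axis, put $m-2$ centers at $0$ and the others at $(5/3)^j$ for $0\le j\le k-m+1$.

Let $c$ be a positive center with a successor $5c/3$. Their midpoint is $z=4c/3$. All smaller centers are within $4c/3$ of $z$, while any center beyond $5c/3$ is at least $13c/9$ away. So an active set consists of $c$, $5c/3$ and $m-2\ge2$ smaller centers. Among any two smaller centers, one is at most $3c/5$ and the other is at most $9c/25$. Hence (7) equals
$$(c-z)+\sum_{j\in W}(c-c_j)\ \ge\ c\Big(-\frac13-\frac23+\frac25+\frac{16}{25}\Big)=\frac c{25}>0,$$
and $c$ is hidden.

By (4), the largest center has $y_i\ge c_i$ and is visible. Each center at $0$ has $y_i<0$, because every $c_W$ is positive.

Now spread the centers at $0$ to $0,\epsilon,\dots,(m-3)\epsilon$. For small $\epsilon$ the positive centers keep their status, and the spread centers still have $y_i<0$. The center at $0$ is then visible and the other spread centers are hidden. Exactly two centers are visible, which proves (c).

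### C.4 A single mode

Let $m\ge23$ and work in a coordinate plane. The *core* consists of the seven points
$$(-9,\pm9),\quad(0,\pm19),\quad(20,\pm20),\quad(100,0)$$
and $m-7$ copies of $(-s,0)$, where $s=122/(m-7)<8$. These $m$ points sum to zero. The *tail* consists of the $k-m$ points $(50m\cdot3^j,0)$ with $0\le j<k-m$.

**Core points other than $(100,0)$.** Let $c_i$ be such a point and put $y=(m+1)c_i$. For a core point $c$ we have $\langle c,c_i\rangle\ge-900$, so
$$|y-c|^2-|y|^2\le10^4+1800(m+1).$$
The first coordinate of $c_i$ is at most $20$. So for a tail point the same difference is at least $50m(10m-40)$, which is larger. The core is therefore the active set at $y$, and $y_i=y$ by (4).

Expanding the squares shows that $c_j$ is strictly nearer to $y_i$ than $c_i$ is exactly when
$$m\big(|c_j|^2-|c_i|^2-|c_j-c_i|^2\big)>|c_j-c_i|^2. \tag{8}$$
The table gives a suitable $c_j$ in each case, up to reflection in the axis.

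| $c_i$ | $c_j$ | left side of (8) | right side of (8) |
|---|---|---|---|
| $(-s,0)$ | $(-9,9)$ | $2ms(9-s)>244$ | less than $162$ |
| $(-9,9)$ | $(0,19)$ | $18m$ | $181$ |
| $(0,19)$ | $(20,20)$ | $38m$ | $401$ |
| $(20,20)$ | $(100,0)$ | $2400m$ | $6800$ |

So all these centers are hidden.

**The point $(100,0)$ and the tail.** For these centers, symmetry and uniqueness put $y_i$ on the axis.

Suppose the tail is non-empty. At the midpoint of $(100,0)$ and $(50m,0)$, an active set consists of the first tail point and all but one of the core points. Its sum has first coordinate at most $50m+9$. The first coordinate of (7) is therefore at least
$$100(m+1)-(50m+9)-(25m+50)>0,$$
so $(100,0)$ is hidden.

Next let $(u,0)$ be a tail point with successor $(3u,0)$. At their midpoint, an active set consists of these two and $m-2$ centers with first coordinate at most $u/3$. The first coordinate of (7) is at least
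$$(m+1)u-4u-\tfrac13(m-2)u-2u=\tfrac13(2m-13)u>0,$$
so $(u,0)$ is hidden.

Finally, by (4) the rightmost center has $y_i$ on the axis to its right, so it is visible. It is the only visible center. Since $q_t$ always has at least one mode, this proves (d). ∎

## D Proof of Theorem 4

Isometries of $\mathbb R^\ell$ do not change the number of modes. So we may write $x=(u,v)\in\mathbb R^{\ell-1}\times\mathbb R$ and assume that the hyperplane is $\{v=0\}$. After adding finitely many atoms of total mass less than $\varepsilon/2$, we may also assume that the support of $G_0$ affinely spans this hyperplane.

Let $\mu_0$, $M_0(u)$ and $N_0(u)$ be the objects of Section 2.2 for $G_0$ in dimension $\ell-1$. Expand
$$M_0(u)^{m+1}=\sum_w\gamma_we^{\langle w,u\rangle},$$
a finite sum with positive coefficients. Define
$$\mu_\eta=\mu_0+\eta\sum_w\gamma_w\,\delta_{(w,1)},$$
and let $G^\eta$ be the probability measure proportional to $e^{|a|^2/2}\mu_\eta(da)$. It is admissible, and it tends to $G_0$ in total variation as $\eta\to0$. Normalization only adds a constant to $h$, so we compute with $\mu_\eta$.

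We have $M=M_0+\eta e^vM_0^{m+1}$. Every nondegenerate simplex uses at least one new atom. A simplex with exactly one new atom has height one over the hyperplane, so its squared determinant equals that of its base. Therefore
$$N(u,v)/\eta\longrightarrow e^vM_0(u)^{m+1}N_0(u),$$
locally uniformly with all derivatives. Substituting in (1), the powers of $M_0$ cancel, and in the same sense
$$h(x)+\log\eta\longrightarrow-\tfrac12|x|^2-v-\log N_0(u).$$

The limit has Hessian at most $-I$, because $\log N_0$ is convex. The support of $G^\eta$ does not depend on $\eta$, so by (2) all critical points of $h$ lie in one fixed ball. For small $\eta$, the Hessian of $h$ is negative definite on that ball. Hence $h$ has exactly one critical point, its global maximum, and $q$ has exactly one mode. ∎
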